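# Suppression of chaos by tuned inputs to an arbitrarily small fraction of a recurrent neural network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic recurrent neural network (RNN) responds reliably only if its input suppresses the chaos. Takasu and Aoyagi found by mean-field theory that a signal unrelated to the connectivity cannot do this, at any amplitude, unless the fraction $p$ of input neurons exceeds a critical value $p_c$. We determine what the best input can achieve. For a Gaussian network with gain $g>1$ and error-function activation, we minimize the maximum conditional Lyapunov exponent over all inputs to the $pN$ input neurons whose response has mean-square activity at most $q$. We prove that the optimum converges, as the network grows, to $\log g-\frac12-\frac{\pi q}{4}$ for every $p>0$. The limit does not depend on $p$, and periodic inputs applied without feedback approach it. Tuned inputs therefore have no critical partiality at any gain. For $g<\sqrt e$, they can be both arbitrarily weak and confined to an arbitrarily small fraction of the neurons. The proof uses the input to rotate expanding perturbations into contracting directions until almost all Lyapunov exponents are equal.

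## I. INTRODUCTION

Random RNNs serve as models of cortical circuits and as the reservoirs of reservoir computing [1,2]. Above a critical coupling strength, their spontaneous activity is chaotic [3]. A reservoir, however, must give the same response to repeated presentations of a signal. The local criterion for this is a negative maximum conditional Lyapunov exponent (MCLE).

Strong input to every neuron can make the MCLE negative. Mean-field theory describes this effect for noise [4,6] and for sinusoidal signals [5], and shows that it depends on correlations among the inputs [7]. A common input can also stabilize the synchronous state of a network whose rows are exactly balanced [8].

Takasu and Aoyagi [9] asked what happens when only a fraction $p$ of the neurons receive input. For a scalar signal with random input weights, they derived a critical partiality $p_c(g)$ below which no amplification suppresses chaos. They remarked that specially constructed signals might evade this obstruction, and mentioned chaos control [10]. This leaves open whether the threshold belongs to the network or to the signal. The method of Ref. [10] does not settle the question, because it uses feedback. If its control signal is recorded and replayed, the target orbit is still unstable.

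In this work we optimize over all input signals and obtain the exact answer. Any positive fraction of the neurons is asymptotically as effective as the whole network, and the only obstruction is the growth of phase-space volume.

The closest earlier results concern linear systems whose matrices can be perturbed directly. A negative trace permits stabilization by parametric vibration [11] or noise [12], and network versions modulate the connection weights [13]. For matrix products without a dominated splitting, small perturbations of the factors can equalize the Lyapunov exponents [14,15]. Our last step adapts the argument of Bochi and Morris [15]. Here, however, the weights are fixed, and the Jacobian can be changed only by moving the state along a true trajectory, using a small fraction of the neurons. The main work is to show that this restricted freedom suffices. For that purpose we use the quasi-static control idea of Coron and Trélat [16].

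## II. Network Model

We consider the network of Ref. [9] with dense connectivity and a separate signal for each input neuron:

$$
x(t+1)=J\phi(x(t))+I(t),\qquad I(t)\in\mathbb R^S. \tag{1}
$$

The input neurons are $S=\{1,\dots,\lceil pN\rceil\}$, and $U$ is the set of the others. We write $\mathbb R^S$ for the vectors supported on $S$, and similarly for other sets. The weights $J_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables. The activation is $\phi(x)=\operatorname{erf}(\sqrt\pi x/2)$, so that $\phi'(x)=e^{-\beta x^2}$ with $\beta=\pi/4$.

Put $D(x)=\operatorname{diag}\phi'(x_i)$ and $A(x)=JD(x)$. The MCLE of a response is

$$
\lambda=\limsup_{T\to\infty}\frac1T\log\|A(x(T-1))\cdots A(x(0))\|,
$$

where $\|\cdot\|$ is the operator norm. For vectors we use

$$
|w|^2=\frac1N\sum_i|w_i|^2,\qquad |w|_1=\frac1N\sum_i|w_i|,\qquad \langle l,w\rangle=\frac1N\sum_i l_iw_i,
$$

and the maximum norm $\|w\|_\infty$. Products of vectors are taken entrywise. The *activity* of a response is $\limsup_T T^{-1}\sum_{t<T}|x(t)|^2$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

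**Theorem 1.** *Fix $g>1$, $p\in(0,1]$ and $q,\varepsilon>0$, and put*

$$
\lambda_*(q)=\log g-\frac12-\frac{\pi q}{4}. \tag{2}
$$

*There is a constant $B=B(g,p,q,\varepsilon)$ such that the following hold w.h.p.*

*(a) Every response with activity at most $q$, from any initial state and under any input to any neurons, has $\lambda\ge\lambda_*(q)-\varepsilon$.*

*(b) There is a periodic input, supported on $S$, whose response from $x(0)=0$ is periodic and has $\lambda\le\lambda_*(q)+\varepsilon$. At all times, $|I(t)|^2\le q$, $|x(t)|^2\le q$ and $\|x(t)\|_\infty\le B$.*

Inputs may be left at zero, so we assume $p\le1/2$ in the proof.

A *path* is a finite sequence of states with $x(t+1)-J\phi(x(t))\in\mathbb R^S$. Its *tangent map* is the product $Q=A(x(T-1))\cdots A(x(0))$, which is almost surely invertible. A *loop* is a path from $0$ to $0$. A path is *$r$-small* if $\|x(t)\|_\infty<r$ throughout. An *equilibrium* is a state with $x-J\phi(x)\in\mathbb R^S$, so that a constant input holds the network there.

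We use the following standard facts.

**(F1)** W.h.p. $\|J\|\le3g$. The empirical law of the singular values of $J/g$ converges to the quarter-circle law on $[0,2]$, whose logarithmic mean is $-1/2$. The empirical law of the eigenvalues of $J$ converges to the uniform law on the disk of radius $g$ [17]. Since $|\det J|$ is a scaled product of independent $\chi$ variables, $N^{-1}\log|\det J|\to\log g-1/2$ in probability.

**(F2)** The spectral radius converges to $g$. W.h.p. it is attained only by a simple non-real pair $z_{\rm top},\bar z_{\rm top}$, and $\arg z_{\rm top}$ is asymptotically uniform on $(0,\pi)$ [18, Theorems 1.1–1.3 and Corollary 1.4].

**(F3)** If $K$ is a compact convex subset of a Euclidean space and $f:[0,1]\times K\to K$ is continuous, then $\{(s,k):f(s,k)=k\}$ has a connected component meeting both $s=0$ and $s=1$ [19].

**(F4)** The pair $(A(x),\mathbb R^S)$ is controllable if and only if $A(x)^\top$ has no eigenvector in $\mathbb C^U$ [20]. At such a *controllable* equilibrium, the implicit function theorem joins any two nearby states by a nearby path of length $N$. Consequently, any two points of a connected set of controllable equilibria are joined by a path staying as close to that set as we wish.

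**(F5)** Let $\mathcal T_s$ be a continuous family of surjective linear maps, and let $K$ be a symmetric convex body. Choose a strictly convex norm between the gauge of $K$ and twice that gauge. The solution of $\mathcal T_sX=f$ with least norm is continuous in $(s,f)$, and lies in $2K$ whenever $f\in\mathcal T_sK$.

## III. Derivation of the steering property

This section shows that a small loop can send any perturbation into any prescribed subspace of dimension proportional to $N$.

**Proposition 2.** *Fix $r>0$ and $\delta\in(0,1)$. W.h.p. there is a finite $T_*$, depending on $J$, with the following property. For every $\nu\in\mathbb R^N\setminus\{0\}$ and every subspace $F$ with $\dim F\ge\delta N$, some $r$-small loop of length at most $T_*$ has $Q\nu\in F$.*

Left to itself, a generic perturbation aligns with the leading eigenvectors. We construct equilibria along which one eigenvalue moves from the edge of the spectrum to near zero, and then show that the input can make the perturbation follow it.

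### A. Random-matrix estimates

The first lemma will provide both the equilibria and their controllability. Its proof uses the method of nets and small-ball bounds [21].

**Lemma 3.** *Fix $g>0$, $p\in(0,1)$, $R\ge1$ and $b>0$. There is $c\in(0,1)$ such that w.h.p. the following hold for all $k\in\mathbb C^U$ and all complex $\kappa,\mu,\mu',z$ of modulus at most $R$.*

*(a) $|(J^\top-\kappa)k|_1\ge c|k|$.*

*(b) Suppose that $|\operatorname{Im}z|\ge b$, and that $y\in\mathbb R^N$ and $v\in\mathbb C^N$ satisfy*

$$
|y|,|v|\in[\tfrac12,2],\qquad |(J-1)y|\le c,\qquad |(J-z)v|\le c. \tag{3}
$$

*Then, for all $l,l'\in\mathbb C^N$,*

$$
|(J^\top-\kappa)k-y(vl+\bar vl')|_1+|(J^\top-\mu)l|+|(J^\top-\mu')l'|\ge c\,(|k|+|l|+|l'|). \tag{4}
$$

*Proof.* We prove (b). For (a), omit $y,v,l,l'$. We work on the event $\|J\|\le3g$.

Call the data a *$\tau$-violation* if $|k|+|l|+|l'|=1$ and the five residuals in (3) and (4) are at most $\tau$. Let $X=(y,\operatorname{Re}v,\operatorname{Im}v)$, and let the columns of $Y$ be the real and imaginary parts of $k,l,l'$. The *type* of the data consists of $X^\top X/N$, $Y^\top Y/N$ and $z,\kappa,\mu,\mu'$.

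Types range over a compact set. It therefore suffices to find, for each type, a $\tau>0$ such that w.h.p. no $\tau$-violation has type within $\tau^2$ of it. A finite subcover then gives $c$. Fix a type. Below, $C$ may depend on it, but not on $\tau$ or $N$.

*Reduction to independent columns.* Select $d_1$ columns of $X$ and $d_2$ columns of $Y$ that form bases according to the fixed Gram matrices. Round their entries to $\tau\mathbb Z$, and call the resulting arrays $X'$ and $Y'$. For small $\tau$, their normalized Gram matrices are bounded below by $1/C$. Let $Z_i\in\mathbb R^d$ be the $i$th row of $(X',Y')$, where $d=d_1+d_2\le9$.

Up to errors of norm $C\tau$, the entries of $y,v,k,l,l'$ are fixed linear forms $L_y,L_v,L_k,L_l,L_{l'}$ in $Z_i$. The first two forms involve only the first $d_1$ variables, and the others only the last $d_2$. By Markov's inequality, there is a set $G$ of at least $(1-p/120)N$ rows on which $Z_i$ is bounded by $C$ and all errors, residuals and images of errors under $J$ or $J^\top$ are $O(\tau)$. Hence

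$$
\big((JX')_i,(J^\top Y')_i\big)=\Psi(Z_i)+O(\tau)\qquad(i\in G) \tag{5}
$$

for a fixed polynomial map $\Psi$.

*An additional constraint.* There is a fixed nonzero real polynomial $P$, of degree at most three, with $|P(Z_i)|\le C\tau$ for $i\in G\cap S$.

If $L_k\neq0$, take its real or imaginary part, since $k$ vanishes on $S$.

If $L_k=0$, then $|k|\le C\tau$, and we take the real or imaginary part of $L_y(L_vL_l+\bar L_vL_{l'})$. To see that this polynomial is nonzero, note that $L_y\ne0$ and $(L_l,L_{l'})\neq0$. Moreover, $L_v$ and $\bar L_v$ are linearly independent. Otherwise $v$ would be within $C\tau$ of a multiple of a real vector $u$, and $|(J-z)u|\ge b|u|$ would exclude a violation for small $\tau$.

*Union bound.* By the Remez inequality [22], the part of $\{|P|\le C\tau\}$ in a bounded box has volume $O(\tau^{1/3})$. The constraint holds on at least $pN/2$ rows. The number of possible triples $(X',Y',G)$ is thus at most $C^N\tau^{-dN+pN/6}$.

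For a fixed triple, $(JX',J^\top Y')$ is Gaussian. Its covariance has all but $d_1d_2\le18$ eigenvalues at least $1/C$. Indeed, for orthogonal projections $\Pi_1,\Pi_2$ of ranks $d_1,d_2$, the operator $M\mapsto M\Pi_1+\Pi_2M$ has rank $dN-d_1d_2$ and nonzero eigenvalues $1$ and $2$. Interlacing gives the same covariance bound on the rows in $G$.

The probability of (5) is therefore at most $(C\tau)^{d(1-p/120)N-18}$. The union bound is at most $C^N\tau^{pN/12-18}$, which tends to zero for small fixed $\tau$. ∎

We next construct approximate eigenvectors leading from the edge of the spectrum toward its center.

**Lemma 4.** *Fix $\gamma>0$ and $0<2b\le\rho<g$. There are constants $M,R_1$ such that, for every sufficiently small fixed $\eta>0$, the following holds w.h.p. whenever $\operatorname{Im}z_{\rm top}\ge2b$. There are $y_0\in\mathbb R^N$ and continuous functions $z(s),v(s)$ on $[0,1]$ such that:*

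1. *$z(0)=z_{\rm top}$, $|z(1)|\le3\rho/2$, $\operatorname{Im}z(s)\ge b$ and $|z(s)|\le2g$.*
2. *$2^{-1/2}\le|v(s)|\le1$ and $|(J-z(s))v(s)|\le\eta$. This residual vanishes at $s=0,1$.*
3. *$\|y_0\|_\infty\le M$, $\big||y_0|-1\big|\le\gamma/2$ and $|(J-1)y_0|\le\gamma/2$.*
4. *For all $s$ and all $l\in\mathbb C^N$,*

$$
|\langle l,(y_0^2-1)v(s)\rangle|\le\gamma|l|+R_1|(J^\top-z(s))l|. \tag{6}
$$

*Proof.* Write $J=OJ_0O^\top$, where $J_0$ has the law of $J$ and $O$ is an independent Haar orthogonal matrix. We choose all eigenvectors as functions of $J_0$ and then rotate them by $O$.

By (F1) and (F2), there are eigenvalues $z_0=z_{\rm top},z_1,\dots,z_m$, with $m$ independent of $N$, that follow the segment from $z_{\rm top}$ to $i\rho$ within $\eta/4$ and have successive distances at most $\eta$. Choose unit eigenvectors $v_j$ with $\operatorname{Re}\langle\bar v_j,v_{j+1}\rangle\ge0$. Linear interpolation of the pairs $(z_j,v_j)$ gives items 1 and 2.

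Because $g>1$, some eigenvalue lies within $\eta$ of $1$. The real part of a suitably phased eigenvector gives a real unit vector $y$ with $|(J-1)y|\le2\eta$. Let $y_0$ be its entrywise truncation to $[-M,M]$.

Fix $j$, and let $E$ be the real span of $y,\operatorname{Re}v_j,\operatorname{Im}v_j$. The empirical moments of a uniformly rotated orthonormal frame converge to Gaussian moments. W.h.p., therefore, $|y^2|$, $|y^3v_j|$ and $|(y^2-1)v_j|$ are bounded by an absolute constant $C$. In particular,

$$
|y-y_0|\le C/M,\qquad |(y^2-y_0^2)v_j|\le C/M.
$$

This gives item 3 for large $M$ and small $\eta$. Wick's formula also gives

$$
(y^2-1)v_j=2\langle y,v_j\rangle y+f+o(1),
$$

where $f$ is orthogonal to $E$ and $|f|\le C$.

To bound the first term, use the identity

$$
(1-z_j)\langle l,y\rangle=\langle(J^\top-z_j)l,y\rangle-\langle l,(J-1)y\rangle.
$$

It yields $|\langle l,y\rangle|\le b^{-1}\big(|(J^\top-z_j)l|+2\eta|l|\big)$.

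For the second term, let $H$ be spanned by the right singular vectors of $J^\top-z_j$ belonging to its $\lceil\delta_1N\rceil$ smallest singular values. The space $O^\top H$ depends only on $J_0$. Condition on $J_0$ and on the restriction of $O$ to $O^\top E$. The real and imaginary parts of $O^\top f$ then each have a uniformly distributed direction in $(O^\top E)^\perp$. So w.h.p. $|\langle l,f\rangle|\le C\sqrt{\delta_1}|l|$ for all $l\in H$.

By Lemma 3(a) with $p=\delta_1$ and the min–max principle, the other singular values are at least some $c_1(\delta_1,g)>0$. For every $l$, it follows that

$$
|\langle l,f\rangle|\le C\sqrt{\delta_1}|l|+Cc_1^{-1}|(J^\top-z_j)l|.
$$

Choose $\delta_1$ small and $M$ large, then $R_1$, and finally $\eta$ small. This gives (6) at each $z_j$, with $\gamma/2$ in place of $\gamma$. If also $\eta R_1\le\gamma/2$, interpolation gives (6) for all $s$. ∎

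### B. A branch of equilibria

Fix $r,\delta$ as in Proposition 2, and put $\rho=g\sqrt\delta/4$. Take $b\le\min(1,\rho/2)$. By (F2), the limiting probability that $\operatorname{Im}z_{\rm top}\ge2b$ tends to one as $b\to0$. It thus suffices to prove Proposition 2 w.h.p. on this event, for each fixed $b$.

Let $c$ come from Lemma 3 with $R=6g/b$. Set $\gamma=c^2/(64g)$, and take $M,R_1$ from Lemma 4. We will choose an amplitude $a_0$, and then $\eta$, both independently of $N$.

**Lemma 5.** *For suitable $a_0,\eta$ and every $a_1\in(0,a_0)$, there is a compact connected set $\Gamma$ of triples $(x,\zeta,w)$ with the following properties.*

1. *$x$ is an equilibrium, $\|x\|_\infty<r$ and $\|A(x)-J\|<c$.*
2. *$A(x)w=\zeta w$ and $\operatorname{Im}\zeta\ge b/2$.*
3. *$x=ay$ for some $a>0$, and $(y,w)$ satisfies (3) for some $z=z(s)$.*
4. *For $j=0,1$, the set $\Gamma$ contains a triple $(x^j,\zeta^j,w^j)$ with $\|x^j\|_\infty\le(M+1)a_1$ and $\zeta^j=z(j)e^{-\beta a_1^2}$.*

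*Proof.* Write $z=z(s)$ and $v=v(s)$. For $\xi\in\mathbb R^N$ and $\omega\in\mathbb C^N$, define

$$
\mathcal T_s(\xi,\omega)=\big(((1-J)\xi)_U,\ (J-z)\omega-2y_0v\xi\big)\in\mathbb R^U\times\mathbb C^N.
$$

Put $\alpha=2\gamma/c$ and $K=\{\|\xi\|_\infty\le\alpha,\ |\omega|\le R_1+2\alpha\}$. We claim that

$$
\big(f_1,(y_0^2-1)v+f_2\big)\in\mathcal T_sK\qquad\text{whenever }|f_1|,|f_2|\le\gamma. \tag{7}
$$

We use the $\ell^1$–$\ell^\infty$ duality familiar from Kashin representations [23]. The maximum of the functional $\langle k,\cdot\rangle+\operatorname{Re}\langle l,\cdot\rangle$ on $\mathcal T_sK$ is

$$
\alpha\,|(J^\top-1)k+y_0(vl+\bar v\bar l)|_1+(R_1+2\alpha)|(J^\top-z)l|.
$$

Applying (4) to $(k,-l,-\bar l)$ shows that this is at least $2\gamma(|k|+|l|)+R_1|(J^\top-z)l|$. By (6), this dominates the value of the functional at the point in (7). Convex separation proves the claim. In particular, $\mathcal T_s$ is surjective.

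Let $(s,a)$ move along the polygonal line

$$
(0,a_1)\to(0,a_0)\to(1,a_0)\to(1,a_1).
$$

For $(\xi,\omega)\in2K$, put $y=y_0+\xi$ and $u=v+\beta a^2z\omega$. We seek solutions of

$$
(ay-J\phi(ay))_U=0,\qquad Ju=z\,e^{\beta a^2(y^2-1)}u. \tag{8}
$$

Write $e^{\beta a^2(y^2-1)}=1+\beta a^2(y^2-1+\theta)$, where $\|\theta\|_\infty=O(a^2)$. Then (8) is equivalent to $\mathcal T_s(\xi,\omega)=(f_1,(y_0^2-1)v+f_2)$, with

$$
\begin{aligned}
f_1&=\big((J-1)y_0+J(\phi(ay)/a-y)\big)_U,\\
f_2&=\xi^2v+\beta a^2z(y^2-1)\omega+\theta u-\frac{(J-z)v}{\beta a^2z}.
\end{aligned}
$$

Since $\|y\|_\infty\le M+1$, we have $|f_1|\le\gamma/2+O(a_0^2)$. Also $|\xi^2v|\le4\alpha^2\le\gamma/4$, and the next two terms of $f_2$ are $O(a_0^2)$. The implied constants do not depend on $N$ or $\eta$. The last term vanishes on the first and third segments, and is at most $\eta/(\beta a_0^2b)$ on the second. Choosing $a_0$ and then $\eta$ small gives $|f_1|,|f_2|\le\gamma$.

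By (7) and (F5), solving the linear equation defines a continuous self-map of $2K$, depending continuously on $(s,a)$. By (F3), there is a compact connected set of solutions of (8) joining the two ends of the polygonal line. For each solution, put

$$
x=ay,\qquad \zeta=ze^{-\beta a^2},\qquad w=D(x)^{-1}u.
$$

Then $A(x)w=Ju=\zeta w$. We have $|(J-1)y|\le\gamma+8g\alpha\le c$ and $\big||y|-1\big|\le\gamma+2\alpha\le1/2$. Finally, $|w-v|$ and $\|A(x)-J\|$ are $O(a_0^2)$. All four properties follow for small $a_0$ and $\eta$. ∎

### C. Control of perturbations

A path acts on pairs consisting of a state and a tangent vector. For a point of $\Gamma$, let $\mathcal P$ be the real plane spanned by $\operatorname{Re}w$ and $\operatorname{Im}w$.

**Lemma 6.** *Let $(x,\zeta,w)\in\Gamma$, $A=A(x)$ and $\nu_0\in\mathcal P\setminus\{0\}$. There is $T$ such that every pair near $(x,\nu_0)$ can be carried to every pair near $(x,A^T\nu_0)$ by an $r$-small path.*

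*Proof.* Since $\|A-J\|<c$, inequality (4) gives the following implication for $k\in\mathbb C^U$ and $|\kappa|,|\mu|,|\mu'|\le R$:

$$
\left.\begin{aligned}
&(A^\top-\kappa)k=y(wl+\bar wl'),\\
&A^\top l=\mu l,\quad A^\top l'=\mu'l'
\end{aligned}\right\}\ \Longrightarrow\ k=l=l'=0. \tag{9}
$$

Taking $l=l'=0$ shows that $x$ is controllable.

Linearize the dynamics of pairs along $(x,\nu(t))$, where $\nu(t)=A^t\nu_0$. The deviations $(\xi,\omega)$ obey

$$
\xi(t+1)-A\xi(t)\in\mathbb R^S,\qquad \omega(t+1)=A\big(\omega(t)-2\beta\,x\,\nu(t)\xi(t)\big).
$$

By the implicit function theorem, it suffices to show that this linear system can reach every value from $(0,0)$ at some time $T$. Call a finitely supported solution of the first relation, with $\xi(t)=0$ for $t\le0$, a *linear loop*. Since $\xi$ is controllable, it is enough that the sums $\sum_tA^{-t}(y\nu(t)\xi(t))$ over linear loops span $\mathbb R^N$.

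Suppose that a vector $m\ne0$ annihilates these sums. Then, for every linear loop,

$$
\sum_t\langle f(t),\xi(t)\rangle=0,\qquad f(t)=y\,\nu(t)\,(A^\top)^{-t}m. \tag{10}
$$

By linearity, this also holds for complex loops. Write $\nu(t)=\vartheta\zeta^tw+\bar\vartheta\bar\zeta^t\bar w$ and $(A^\top)^{-t}m=\sum_\mu\mu^{-t}p_\mu(t)$. Each nonzero $p_\mu$ is a vector polynomial whose leading coefficient is an eigenvector of $A^\top$ with eigenvalue $\mu$. Thus

$$
f(t)=\sum_\kappa\kappa^{-t}\,y\big(\vartheta w\,p_{\kappa\zeta}(t)+\bar\vartheta\bar w\,p_{\kappa\bar\zeta}(t)\big).
$$

Choose $\kappa$ for which $p_{\kappa\zeta}$ and $p_{\kappa\bar\zeta}$ are not both zero. Then $|\kappa|\le3g/|\zeta|\le R$. Let $j$ be the larger of their degrees, and let $l,l'$ be the coefficients of $t^j$ in $\vartheta p_{\kappa\zeta}$ and $\bar\vartheta p_{\kappa\bar\zeta}$. These vectors are not both zero, and they satisfy $A^\top l=\kappa\zeta l$ and $A^\top l'=\kappa\bar\zeta l'$.

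Delay the loop in (10) by $n\ge0$ steps. The result is an exponential polynomial in $n$ that vanishes identically. Its coefficient of $n^j\kappa^{-n}$ gives

$$
\Big\langle y(wl+\bar wl'),\ \sum_t\kappa^{-t}\xi(t)\Big\rangle=0. \tag{11}
$$

Now take any $\hat\xi$ with $((A-\kappa)\hat\xi)_U=0$. By controllability, there is a complex solution $\chi$ of the first linearized relation that vanishes for $t\le0$ and equals $\kappa^t\hat\xi$ for $t\ge N$. Then $\xi(t)=\chi(t)-\kappa\chi(t-1)$ is a linear loop, and $\sum_t\kappa^{-t}\xi(t)$ telescopes to $\hat\xi$.

By (11), $y(wl+\bar wl')$ annihilates every such $\hat\xi$. It therefore equals $(A^\top-\kappa)k$ for some $k\in\mathbb C^U$, contradicting (9). ∎

We also need to make small adjustments to arbitrary tangent vectors.

**Lemma 7.** *Almost surely, $0$ is controllable, and there is a smooth family of $r$-small loops of one length whose tangent maps $Q(h)$ make $h\mapsto Q(h)\nu$ a submersion for every $\nu\ne0$.*

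*Proof.* Put $t_i=2Ni$ for $1\le i\le2N-1$, and $L=4N^2$. Almost surely, all of the following hold:

- $(J,e_1)$ is controllable, and $(J^{-1})_{11}\ne0$.
- Any $N$ of the vectors $J^{-t_i}e_1$ are independent.
- Any $N$ of the vectors $(J^\top)^{t_i}e_1$ are independent.

Indeed, these conditions require certain rational functions of $J$ to be nonzero. They hold for a symmetric matrix with distinct positive eigenvalues and no eigenvector orthogonal to $e_1$, because generalized Vandermonde determinants with positive nodes do not vanish.

By controllability, loops of length $L$ near the zero loop form a manifold. It is smoothly parametrized by the linear loops $h$ for $J$ that vanish from time $L$ on, with $x(t)=h(t)+O(\|h\|^2)$. Consequently,

$$
Q(h)=J^L\Big(1-\beta\sum_tJ^{-t}\operatorname{diag}(h(t)^2)J^t\Big)+O(\|h\|^3).
$$

For each $i$, there is a linear loop supported in $(t_i-N,t_i]$ with value $J^{-1}e_1$ at $t_i$. Let $h_*$ be their sum. There is also a linear loop $h_i$ supported in $[t_i,t_i+N)$ with value $e_1$ at $t_i$. The supports of $h_*$ and $h_i$ meet only at $t_i$. The derivative of $Q(h)\nu$ at $ah_*$ in the direction $h_i$ is therefore

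$$
-2\beta a\,(J^{-1})_{11}\,(e_1^\top J^{t_i}\nu)\,J^{L-t_i}e_1+O(a^2)|\nu|.
$$

For $\nu\ne0$, at least $N$ of the numbers $e_1^\top J^{t_i}\nu$ are nonzero. The leading terms thus span $\mathbb R^N$. By compactness of the unit sphere, one small $a$ works for all $\nu$. Restrict $h$ to a small neighborhood of $ah_*$. ∎

### D. Proof of Proposition 2

As $a_1\to0$, both $A(x^0)$ and $A(x^1)$ tend to $J$. By (F1), w.h.p. $J$ has at most $\delta N/2$ eigenvalues of modulus at most $2\rho$. We may therefore choose $a_1$, depending on $J$, so that:

- $x^0$ and $x^1$ are joined to and from $0$ by $r$-small paths;
- $\zeta^0,\bar\zeta^0$ are simple and strictly dominant eigenvalues of $A(x^0)$;
- $A(x^1)$ has fewer than $\delta N$ eigenvalues of modulus at most $|\zeta^1|$.

Fix $\nu$ and $F$. Call a point of $\Gamma$ *attained* if an $r$-small path carries $(0,\nu)$ into $\{x\}\times(\mathcal P\setminus\{0\})$.

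*The attained set is open and closed.* Fix a point of $\Gamma$. Cover the unit circle of $\mathcal P$, over $x$, by finitely many of the initial neighborhoods in Lemma 6. Let $\mathcal O$ be their union. The plane $\mathcal P$ varies continuously on $\Gamma$. Hence, if we can reach $\mathcal O$ up to a rescaling of the tangent vector, all points of $\Gamma$ near the fixed one are attained. Moreover, the unit circles of all sufficiently close points lie in $\mathcal O$. So if the fixed point is a limit of attained points, it has a neighborhood of attained points.

*The first endpoint is attained.* Apply a loop from Lemma 7 and then a path to $x^0$. This reaches an open set of tangent vectors at $x^0$. Choose one with a nonzero component in the dominant plane. Waiting at $x^0$ brings its direction arbitrarily close to that plane, and hence into the corresponding set $\mathcal O$. Since $\Gamma$ is connected, every point of $\Gamma$ is attained.

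*Reaching $F$.* Put $A=A(x^1)$. By Lemma 6, we can reach $(x^1,\nu')$ for every $\nu'$ near some nonzero vector $\nu_1$ in the plane of $\zeta^1$. Let $V$ be the real invariant subspace of $A$ belonging to eigenvalues of modulus greater than $|\zeta^1|$. Its codimension is less than $\delta N$.

Let $Q_1$ be the tangent map of an $r$-small path from $x^1$ to $0$, and fix a parameter $h_0$ in Lemma 7. By counting dimensions, there is $u\in V\setminus\{0\}$ with $Q(h_0)Q_1u\in F$. Choose $\varrho>|\zeta^1|$ smaller than the moduli of all eigenvalues on $V$. As $L\to\infty$,

$$
\nu'_L:=\nu_1+\varrho^LA^{-L}u\to\nu_1,\qquad \varrho^{-L}A^L\nu'_L\to u.
$$

For large $L$, reach $(x^1,\nu'_L)$, wait for $L$ steps, and return to $0$. By Lemma 7, some $h$ near $h_0$ satisfies

$$
Q(h)Q_1\varrho^{-L}A^L\nu'_L=Q(h_0)Q_1u\in F.
$$

Appending this loop completes the construction.

Finally, we may assume that $|\nu|=1$ and $\dim F=\lceil\delta N\rceil$. Adjusting $h$ gives a loop of the same length for every nearby pair $(\nu,F)$. These pairs form a compact set, which gives $T_*$. ∎

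## IV. The maximum Lyapunov exponent conditioned by tuned inputs

Let $\sigma_1\ge\dots\ge\sigma_N$ denote singular values. Put $\ell_j(Q)=\log(\sigma_1\cdots\sigma_j)$ and $n=N-\lceil\delta N\rceil$. Since $\ell_j(Q)=\log\|\wedge^jQ\|$, each $\ell_j$ is subadditive under products.

Steering allows us to lower the largest exponent to the average of the first $n$. The following argument adapts that of Refs. [14,15].

**Proposition 8.** *Assume the conclusion of Proposition 2. Let a loop of length $T_0$ have tangent map $Q_0$, and let $\theta>\ell_n(Q_0)/(nT_0)$. Then some concatenation of copies of this loop and of $r$-small loops has length $T$ and tangent map $Q$ with $\log\|Q\|\le\theta T$.*

*Proof.* Choose $\theta'$ with $\ell_n(Q_0)/(nT_0)<\theta'<\theta$. Let $\mathcal C$ be the nonempty class of such concatenations that satisfy $\ell_n(Q)<n\theta'T$. Put

$$
\Phi=\sum_{j<n}\ell_j,\qquad \Phi_*=\inf_{\mathcal C}\frac{\Phi(Q)}{T}.
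$$

The infimum is finite because $J$ is invertible and all the states involved lie in a bounded set.

Given $\eta>0$, choose a member of $\mathcal C$ with $\Phi(Q)\le(\Phi_*+\eta)T$. Repeating it preserves this inequality, and makes both $T$ and $n\theta'T-\ell_n(Q)$ as large as we wish. Below, $O(1)$ terms are independent of the number of repetitions.

Fix $j<n$, and put $G_j=\log(\sigma_j(Q)/\sigma_{j+1}(Q))$. Write a singular value decomposition $Q=O_1\Sigma O_2^\top$. The last $N-j$ columns of $O_2$ span a space of dimension at least $\delta N$. Proposition 2 gives an $r$-small loop of length at most $T_*$ whose tangent map $C$ sends the first column of $O_1$ into that space.

The leading $j\times j$ minor of $O_2^\top CO_1$ is then zero. Every other entry of $\wedge^j(\Sigma O_2^\top CO_1\Sigma)$ is at most $e^{2\ell_j(Q)-G_j}\|C\|^j$ in absolute value. Hence

$$
\ell_j(QCQ)\le2\ell_j(Q)-G_j+O(1).
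$$

For all other indices, $\ell_i(QCQ)\le2\ell_i(Q)+O(1)$. In particular, the new loop belongs to $\mathcal C$ when the number of repetitions is large. The definition of $\Phi_*$ now gives

$$
2\Phi_*T-O(1)\le\Phi(QCQ)\le2(\Phi_*+\eta)T-G_j+O(1).
$$

Thus $G_j\le3\eta T$ for all $j<n$, once $T$ is large. It follows that

$$
\log\|Q\|\le\frac{\ell_n(Q)}{n}+3N\eta T\le(\theta'+3N\eta)T.
$$

Taking $\eta$ small completes the proof. ∎

It remains to find a loop that contracts volume at the required rate. We obtain one by holding a few input neurons deep in saturation.

**Lemma 9.** *Fix $r>0$. For every sufficiently small fixed $\delta'>0$, the following holds w.h.p., with $W=\{1,\dots,\lfloor\delta'N\rfloor\}$. For each $H>0$, there is a connected set of controllable equilibria containing $0$ and a state equal to $H$ on $W$. All its members satisfy $0\le x_i\le H$ on $W$ and $|x_i|\le r/2$ elsewhere.*

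*Proof.* Let $V$ be the complement of the first $\lfloor pN/2\rfloor$ neurons, and take $\delta'<p/2$. Apply Lemma 3(a), after rescaling, to the submatrix of $J$ on $V$. This gives $c_0=c_0(g,p)>0$ such that w.h.p.

$$
\big|((J^\top-\kappa)k)_V\big|_1\ge c_0|k|\qquad(k\in\mathbb C^U,\ |\kappa|\le3g). \tag{12}
$$

Take $\kappa=1$. Duality and (F5) give a continuous map $\mathcal R:\mathbb R^U\to\mathbb R^V$ with $((1-J)\mathcal Rf)_U=f$ and $\|\mathcal Rf\|_\infty\le2|f|/c_0$.

For $s\in[0,H]$ and $\xi\in\mathbb R^V$, the state $s\mathbf 1_W+\xi$ is an equilibrium if

$$
\xi=\mathcal R\Big(\big(J(\phi(\xi)-\xi)+\phi(s)J\mathbf 1_W\big)_U\Big).
$$

The right-hand side has maximum norm at most $(6g/c_0)\big(\|\xi\|_\infty^3+\phi(s)\sqrt{\delta'}\big)$. Choose $r_1\le r/2$ with $12gr_1^2\le c_0$, and require $12g\sqrt{\delta'}\le c_0r_1$. We then have a self-map of $\{\|\xi\|_\infty\le r_1\}$ whose only fixed point at $s=0$ is zero. Fact (F3) gives the connected set.

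Suppose that $A(x)^\top k=\kappa k$ at one of these equilibria, with $k\in\mathbb C^U\setminus\{0\}$. Then $|\kappa|\le3g$, and

$$
\big|((J^\top-\kappa)k)_V\big|=\big|((1-D(x))J^\top k)_V\big|\le3gr_1^2|k|<c_0|k|.
$$

This contradicts (12), so every equilibrium in the set is controllable. ∎

**Proof of Theorem 1.** The norm of a matrix is at least the $N$th root of its absolute determinant, and

$$
\frac1N\log|\det A(x)|=\frac1N\log|\det J|-\beta|x|^2.
$$

Averaging over time and using (F1) proves (a).

For (b), choose $q'\in(0,q)$ with $q-q'\le\varepsilon/2$, and put $r=(\sqrt q-\sqrt{q'})/(1+6g)$. Choose $\delta'\le r^2$ as in Lemma 9, and set $H=\sqrt{q'/\delta'}$. Let $x_H$ be the equilibrium equal to $H$ on $W$.

Take $\delta<\delta'$. Any $n$ coordinates include at least $|W|-\lceil\delta N\rceil$ members of $W$. Hence

$$
\frac{\ell_n(A(x_H))}{n}\le\frac{\ell_n(J)}{n}-\beta q'\Big(1-\frac{\delta}{\delta'}\Big)+o(1).
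$$

By (F1), $\ell_n(J)/n$ converges in probability to a limit that tends to $\log g-1/2$ as $\delta\to0$. For small fixed $\delta$, the right-hand side is therefore less than $\lambda_*(q)+\varepsilon$ w.h.p.

Use Lemma 9 and (F4) to travel from $0$ to $x_H$, wait there, and return. If the wait is long enough, this loop has $\ell_n(Q_0)/(nT_0)<\lambda_*(q)+\varepsilon$. Propositions 2 and 8 then give a loop with $T^{-1}\log\|Q\|\le\lambda_*(q)+\varepsilon$. Repeat it forever, with input $I(t)=x(t+1)-J\phi(x(t))$. The response is periodic and has $\lambda\le\lambda_*(q)+\varepsilon$.

Every state used satisfies $|x_i|\le H+r$ on $W$ and $|x_i|\le r$ elsewhere. Thus $|x(t)|\le\sqrt{q'}+r$ and $|\phi(x(t))|\le\sqrt{\delta'}+r\le2r$. It follows that

$$
|I(t)|\le|x(t+1)|+3g|\phi(x(t))|\le\sqrt{q'}+(1+6g)r=\sqrt q.
$$

The remaining bounds hold with $B=H+r$. ∎

## V. Consequences for a partially driven reservoir

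Equation (2) replaces the critical partiality by a critical activity.

**Corollary 10.** *Fix $g>1$ and $p\in(0,1]$, and put*

$$
q_c(g)=\frac4\pi\max\Big\{0,\ \log g-\frac12\Big\}.
$$

*If $q>q_c$, then w.h.p. a periodic input on $S$, with $|I(t)|^2\le q$, produces a locally exponentially stable response of activity at most $q$. If $q<q_c$, then w.h.p. every response of activity at most $q$ has $\lambda>0$, even when all neurons are driven.*

*Proof.* Apply Theorem 1 with $\varepsilon<|\lambda_*(q)|$. In the first case, the map over one period fixes $0$ and has a derivative of norm less than one there. It is therefore a strict contraction on a small ball. ∎

This contraction persists when any sufficiently small signal is added to the periodic input. The tuned input thus acts as a carrier that gives the reservoir a local echo state property: under the same added signal, all responses starting in that ball converge to one another.

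The parameters studied in Ref. [9] illustrate the difference between tuned and untuned signals. For $g=1.5$, that work gives $p_c\approx0.074$. Since $1.5<\sqrt e\approx1.649$, tuned inputs suppress chaos at every $p>0$ with arbitrarily small power.

For $g=3$ and $p=0.6$, white noise needs a standard deviation of about $20$ [9], which corresponds to a mean-square input of about $240$ per neuron. With tuned inputs, any mean square above $q_c(3)\approx0.76$ suffices, and $p$ may be arbitrarily small.

## VI. Discussion

We have determined the smallest MCLE that a partially driven random RNN can have at a given activity. In the large-network limit, the answer does not depend on the input partiality. The threshold found by Takasu and Aoyagi is therefore a property of the class of signals they considered. Their calculation concerns scalar signals independent of the connectivity, and our theorem does not contradict it.

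The two kinds of input act differently. Untuned input lowers the average slope of the neurons, so it has to reach enough of them. Tuned input redistributes expansion and contraction among directions. At rest, the network expands its leading direction at rate $\log g$, but its mean exponent is only $\log g-1/2$. This gap explains why weak inputs suffice up to $g=\sqrt e$. At larger gains, a few saturated neurons supply the missing contraction, and steering spreads it over the network.

The theorem has three limitations. First, it uses a separate signal for each input neuron and requires knowledge of $J$. Whether one tuned scalar signal can suppress chaos at every $p>0$ remains open. Second, the stability is local. We give no quantitative bound on the period, the basin of attraction or the tolerated noise, all of which depend on $J$ and $N$. Third, Lemma 4 uses the rotational invariance of dense Gaussian weights, so diluted and heavy-tailed networks are not covered.

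A critical partiality may reappear if the period and the basin are required to be uniform in the network size. Equation (2) gives a lower bound for any such constrained problem.
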